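# Testing gene–environment interactions under the Cox model with unrestricted main effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for joint gene–environment (G-E) interaction analysis under the Cox model usually takes the main effects to be measured and correctly specified. We study what can be learned when they are arbitrary and partly unmeasured. We assume that the G variables are independent of the E variables and that censoring is independent of all other variables.

First, let follow-up be bounded, with at least a fixed fraction of subjects followed to its end. Consider a fixed nonzero interaction between two bounded scalar variables, and let $K$ be the smaller of their numbers of levels. If $K=2$ and the event probability is below a positive constant, no test has power above its level, whatever the sample size $n$. If $K\ge3$, a determinant test has valid level in finite samples and is consistent once the expected number of events is of larger order than $\sqrt n$. For $K=3,4$, this order is also necessary.

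Second, let follow-up be unbounded, the support of the G variables connected, and the relative risk continuous. Then a proportional hazards model is indistinguishable from the absence of interaction if and only if its relative risk is multiplicative or additive. The impossibility results use unmeasured effects of unrestricted size.

**Keywords** Gene–environment interaction analysis · Cox model · Unmeasured main effects · Testability · Minimax lower bound

## 1 Introduction

The risk and prognosis of complex diseases depend on genes, on exposures, and on how the two combine (Hunter 2005; Thomas 2010). For survival outcomes, a gene–environment (G-E) interaction is usually reported when a product term in a Cox model is nonzero. The recorded variables, however, are incomplete. A marker stands in for causal variants, and an exposure category stands in for a history of doses. Investigators therefore need to know whether a reported interaction could be explained by main effects alone. They also face an old disagreement over whether interaction should be measured on the multiplicative or the additive scale (Rothman et al. 1980).

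Recent theory treats sparse and correctly specified models. Wu et al. (2020) and Liang et al. (2023) develop structured selection and false discovery rate control. Fang et al. (2023) establish estimation and selection consistency for hierarchical G-E analysis under the Cox model. The closest work on unmeasured variables is VanderWeele et al. (2012). They show that, under G-E independence, interaction measures on the additive and multiplicative *risk* scales are robust to confounders that do not themselves interact across the two sides. Independence also underlies the case-only test (Piegorsch et al. 1994), which checks whether the G-by-E table of cases has rank one.

These arguments do not carry over to hazards, because omitting a variable changes a Cox model even without confounding (Gail et al. 1984; Martinussen et al. 2020). The identification theorem of Elbers and Ridder (1982) requires a frailty that has a finite mean and is independent of the covariates. Ridder (1990) and Liu (2026) describe failures of identification when such restrictions are relaxed. Our problem has two frailties. Each depends arbitrarily on its own recorded variables, neither has a moment bound, and the baseline hazard is unknown.

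In this article, we determine when interaction can be tested in this setting, under G-E independence and independent censoring. The main tool is an inequality which says that, without interaction, a table of early cases that is stable over time can have rank two but not rank three. For bounded follow-up, it yields a test that is valid for all main effects. We complement the test with lower bounds. With a binary variable and a small event probability, nothing can be detected. With three or four levels, the expected number of events must be of larger order than $\sqrt n$. For unbounded follow-up, a connected G support and a continuous relative risk, we show that the multiplicative and additive relative risks are exactly those that main effects can imitate. Thus both classical scales, and no others, arise from a single null hypothesis.

## 2 Methods

We observe $n$ i.i.d. copies of $(X,E,Y,\delta)$. Here $X\in\mathbb R^p$ and $E\in\mathbb R^q$ are the recorded G and E variables, $T$ and $C$ are the event and censoring times, $Y=\min(T,C)$, and $\delta=I(T\le C)$. Write $\pi=P(\delta=1)$. A proportional hazards model with relative risk $r>0$ is

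$$P(T>t\mid X,E)=\exp\{-\Lambda_0(t)\,r(X,E)\}.\tag{1}$$

The model of Fang et al. (2023) has

$$r(x,e)=\exp(\theta^\top x+\eta^\top e+x^\top\mu e),\tag{2}$$

where $\mu$ is the $p\times q$ matrix of interactions.

Our null hypothesis is that a Cox model with main effects only holds once all relevant variables are included:

$$H_0:\quad P(T>t\mid X,U,E,V)=\exp\{-\Lambda_0(t)\exp(U+V)\}.\tag{3}$$

The unobserved real variables $U$ and $V$ are the total main G effect and the total main E effect. The laws of $(X,U)$ and $(E,V)$ are unrestricted, and $\Lambda_0$ need not be the same as in (1).

Choose three disjoint sets $I_1,I_2,I_3$ of values of $X$ and three disjoint sets $J_1,J_2,J_3$ of values of $E$. For the nine resulting cells, define

$$F_{jk}(t)=P(X\in I_j,\ E\in J_k,\ T\le t),\qquad F=\sum_{j,k}F_{jk}.$$

Let $R$ be any $3\times3$ matrix with nonnegative entries summing to one, and let $F(t_0)>0$. Lemma 2 below shows that, under $H_0$ and Conditions 1–2,

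$$|\det R|\le\frac92\,\sup_{t\le t_0}\max_{j,k}\frac{|F_{jk}(t)-R_{jk}F(t)|}{F(t)+F(t_0)^2}.\tag{4}$$

We reject $H_0$ when the sample version of (4) is clearly violated.

### 2.1 Computation

Sort the observed events in the nine cells by time, and let $N(l)$ be the $3\times3$ table of counts of the first $l$ of them. Define

$$\hat R_L=\frac{N(L)}L,\qquad \hat\Delta_L=\max_{l\le L}\max_{j,k}\frac{|N_{jk}(l)-l\hat R_{L,jk}|}{l+L^2/n}.$$

**Algorithm 1: The determinant test**

*Input:* the data, the nine cells, a level $\alpha\in(0,1)$, and the constant $c_0$ of Condition 3.

1. For $i=1,2,\ldots$, set $\epsilon_i=2^{-i-3}$ and $L_i=\lceil\epsilon_i^{-3}\sqrt{n/\alpha}\,\rceil$.
2. Retain those $i$ for which the nine cells contain at least $L_i$ events.
3. Reject $H_0$ if, for some retained $i$,

$$|\det\hat R_{L_i}|>\frac{81}{c_0}(\hat\Delta_{L_i}+\epsilon_i).\tag{5}$$

The cost is $O(n\log n)$, and no main effect or baseline hazard is estimated. The constants are chosen to keep the proof short and are too conservative for routine use.

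### 2.2 Theoretical properties

We use the following conditions.

**Condition 1** In (3), $(X,U)$ is independent of $(E,V)$. In (1), $X$ is independent of $E$.

**Condition 2** $\Lambda_0$ is an increasing homeomorphism of $[0,\infty)$. The censoring time is positive and independent of all other variables.

**Condition 3** There is a finite $\tau$ such that $C\le\tau$ and $P(C=\tau)\ge c_0$, where $c_0>0$ is a known constant.

Condition 1 extends the assumption of the case-only design to the unmeasured variables. Dependence within each side is unrestricted. In particular, $V$ may include genes that are independent of $(X,U)$, together with their interactions with $E$. The null hypothesis can therefore be specific to one block of genes. Condition 2 places no smoothness requirement on the baseline hazard. Condition 3 describes a study with bounded follow-up.

Let $\mathcal P_0$ be the set of laws of $(X,E,Y,\delta)$ generated by (3) under Conditions 1–2. Let $\mathcal P_0(c_0)$ be the subset that also satisfies Condition 3. In Theorems 1–3, a test has *level* $\alpha$ if its rejection probability is at most $\alpha$ throughout $\mathcal P_0(c_0)$.

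In the asymptotic statements of these theorems, $c_0$ and the alternative law of $(X,E,T)$ are fixed. The censoring law, and hence $\pi$, may depend on $n$. By a change of time scale, this covers a disease that becomes rarer as $n$ grows.

**Theorem 1** *Assume Conditions 1–3. Let the data follow (1)–(2), with $X$ and $E$ bounded scalars and $\mu\ne0$. Let $K\in\{2,3,\ldots,\infty\}$ be the smaller of their numbers of support points.*

*(a) If $K=2$, there is $\pi_0>0$ such that, whenever $\pi\le\pi_0$, every level-$\alpha$ test has power at most $\alpha$ for every $n$.*

*(b) If $K\ge3$, partition the range of each variable into three intervals of positive probability. Algorithm 1 has level $\alpha$, and its power tends to one if $n\pi^2\to\infty$.*

*(c) If $K\in\{3,4\}$, tests with level tending to zero and power tending to one exist if and only if $n\pi^2\to\infty$. If $n\pi^2\to0$, every level-$\alpha$ test has power at most $\alpha+o(1)$.*

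In a correctly specified Cox model, information is governed by the expected number of events $n\pi$. Under (3), the relevant quantity in part (c) is $n\pi/\sqrt n$. A SNP genotype has at most three levels, so parts (a) and (c) cover it together with any bounded exposure. The conclusions hold whether or not (2) respects the "main effects, interactions" hierarchy.

Theorem 1 follows from two results that allow vector-valued variables and general relative risks.

**Theorem 2** *(a) For every $n$ and every fixed choice of cells, Algorithm 1 has level $\alpha$.*

*(b) Assume Conditions 2–3. Suppose that $P(T>t\mid X,E,Z)=\exp\{-\Lambda_0(t)Z\}$ for a positive random variable $Z$. Suppose also that the numbers $\mathbb E\{Z\,I(X\in I_j,E\in J_k)\}$ are finite and form a nonsingular matrix. Let $\pi'$ be the probability of an observed event in the nine cells. If $n\pi'^2\to\infty$, the power tends to one.*

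For example, consider (2) when the support of $X$ has an interior point and $\mu E$ has at least three support points. Three of the functions $r(\cdot,e)$ are then linearly independent, so small cells around suitable points give a nonsingular matrix. Such an interaction is detectable with any fixed length of follow-up.

Below, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Theorem 3** *Let $P$ be the law of the observed data under (1) and Conditions 1–3, with $0<r_-\le r\le r_+<\infty$. Suppose that $X$ or $E$ takes at most $K$ values, where $2\le K<\infty$. Set*

$$B=3r_+/r_-,\qquad \pi_0=\frac{c_0\exp(-2B)}{4B},\qquad \kappa=\lceil K/2\rceil.$$

*(a) If $K=2$ and $\pi\le\pi_0$, then $\inf_{Q\in\mathcal P_0(c_0)}\mathrm{TV}(P,Q)=0$.*

*(b) If $K\ge3$, then $\inf_{Q\in\mathcal P_0(c_0)}\mathrm{TV}(P,Q)\le(\kappa\pi/\pi_0)^{\kappa/(\kappa-1)}$.*

Part (a) includes crossover interactions, in which the exposure is harmful for one genotype and protective for another. When $E$ is binary, it holds however many G variables are recorded.

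The last result concerns unbounded follow-up.

**Theorem 4** *Let $P$ be the law of the observed data under (1) and Conditions 1–2, with $P(C>t)>0$ for all $t$. Suppose that the support of $X$ is connected and that $r$ is continuous on the product of the supports of $X$ and $E$.*

*(a) If $r(x,e)=r_G(x)r_E(e)$ or $r(x,e)=r_G(x)+r_E(e)$ on that product, for some functions $r_G$ and $r_E$, then $\inf_{Q\in\mathcal P_0}\mathrm{TV}(P,Q)=0$.*

*(b) In every other case, there are tests whose rejection probability tends to zero uniformly on $\mathcal P_0$ and to one under $P$. One sequence of tests works for all such $P$.*

Although (3) is multiplicative, an additive hazards model can therefore never provide evidence against it. Every relative risk covered by the theorem that is neither additive nor multiplicative eventually does. This includes (2) whenever the support of $X$ is connected with an interior point and $\mu E$ is not constant, even for binary $E$.

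The proofs are given in the supplementary material below.

## 3 Numerical illustration

The constant $\pi_0$ in Theorem 3 is crude. The following exact example shows that impossibility occurs at ordinary event rates.

Let $X$ and $E$ be independent and uniform on $\{0,1\}$. Let the hazard be $2$ in cell $(0,0)$ and $1$ in the other cells. This is (1)–(2) with $\theta=\eta=-\log2$ and $\mu=\log2$, so the hierarchy holds. Censor all subjects at $\tau=\log(6/5)$. Then $\pi=29/144\approx0.20$.

Now consider two independent pathways, one genetic and one environmental. Either may confer immunity from the start. Otherwise, each may produce a harmful or a protective signal. The earlier signal decides the outcome: a harmful one causes the event at once, and a protective one prevents it.

Let $S_G(t\mid x)$ be the probability that the G pathway has conferred no immunity and produced no signal by time $t$. Let $g_G(t\mid x)$ be the subdensity of its harmful signal, and define $S_E$ and $g_E$ likewise. Any continuously differentiable $S$ and measurable $g$ with

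$$0\le S\le1,\qquad 0\le g\le-\partial_tS\tag{6}$$

define such a pathway. The event time has subdensity

$$g_G(t\mid x)S_E(t\mid e)+S_G(t\mid x)g_E(t\mid e).\tag{7}$$

Table 1 gives one choice, with $y=\exp(-t)\in[5/6,1]$ and $v=y-2/3$.

**Table 1** Two pathways that reproduce an interaction hazard ratio of 2

| Pathway | $S$ | $g$ |
|---|---|---|
| G, $x=0$ | $1-1/(6v)$ | $y/(6v^2)$ |
| G, $x=1$ | $1$ | $0$ |
| E, $e=0$ | $v+6v^2(2y-1)$ | $y$ |
| E, $e=1$ | $v$ | $y$ |

Every row satisfies (6). Expression (7) equals $2y^2$ in cell $(0,0)$ and $y$ in the other cells, which are the required densities. By Lemma 3, this mechanism is a total variation limit of Cox models without interaction. Thus no valid test of (3) has power above its level against this alternative.

## 4 Discussion

We have studied whether survival data can establish a G-E interaction when the main effects are left unrestricted. With short follow-up, reducing an exposure to two levels removes this possibility, whereas three ordered levels on each side preserve it for a scalar product interaction. The proof of validity uses no property of the Cox error beyond independence and continuity. The level guarantee therefore also holds if the main effects act through an accelerated failure time or proportional odds model.

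The results have limits. Condition 1 is not credible for E variables that are consequences of the G variables, as tumor stage may be. The lower bounds use very large unmeasured effects. They show that some restriction on these effects is needed, and they do not show that any published interaction is spurious.

Two questions remain open. For finite $K\ge5$, we locate the required sample size only between the orders $\pi^{-\kappa/(\kappa-1)}$ and $\pi^{-2}$. We also have not determined its optimal dependence on $\mu$ as $\mu\to0$.

## Supplementary material: proofs

For a cell $c=I\times J$, write

$$F_c(t)=P\{(X,E)\in c,\ T\le t\},\qquad H_c(t)=P\{(X,E)\in c,\ Y\le t,\ \delta=1\}.$$

Both functions are continuous, and $dH_c(s)=P(C\ge s)\,dF_c(s)$.

Let $g\ge0$ be monotone, and let $W$ be continuous and of bounded variation with $W(0)=0$. The level sets of $g$ are intervals, and integrating over them gives

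$$\Big|\int_0^tg\,dW\Big|\le2\sup_{s\le t}g(s)\,\sup_{s\le t}|W(s)|.\tag{S1}$$

### S.1 The determinant inequality

For a known rule of combination, identity (S2) below is the decomposition test for response times (Ashby and Townsend 1980; Dzhafarov and Schweickert 1995). Here the rule depends on the unknown $\Lambda_0$, and the identity involves times beyond follow-up. Lemma 2 eliminates both. Its rank-two conclusion is suggested by the two-term expansions of convolution tails (Cline 1986), but we make no tail assumption.

**Lemma 1** *Assume (3) and Conditions 1–2, and fix $t_0>0$. Define*

$$D=\{(s,t)\in(0,\infty)^2:\Lambda_0(s)\Lambda_0(t)\le\Lambda_0(t_0)^2\}=\{(s,t):t\le\sigma(s)\},$$

*where $\sigma$ is decreasing and $\sigma(t_0)=t_0$. For all Borel sets $I,I',J,J'$,*

$$(F_{I\times J}\otimes F_{I'\times J'})(D)=(F_{I\times J'}\otimes F_{I'\times J})(D).\tag{S2}$$

*Moreover, for any continuous subdistribution functions $F_1,F_2$ on $(0,\infty)$,*

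$$(F_1\otimes F_2)(D)=\int_0^{t_0}(m_2\,dF_1+m_1\,dF_2),\qquad m_i(s)=F_i(\sigma(s))-\tfrac12F_i(t_0).\tag{S3}$$

*Proof.* We have $\Lambda_0(T)=\xi\exp(-U-V)$, with $\xi$ standard exponential and independent of $(X,U,E,V)$. For two independent subjects,

$$\Lambda_0(T)\Lambda_0(T')=\xi\xi'\exp(-U-U'-V-V').$$

Exchanging $(E,V)$ with $(E',V')$ preserves this product. By Condition 1, it also preserves the joint law. This proves (S2).

The set $D$ is the union of $\{s\le t_0,\ t\le\sigma(s)\}$ and its reflection in the diagonal. The two sets intersect in $(0,t_0]^2$, which gives (S3). ∎

**Lemma 2** *Under (3) and Conditions 1–2, inequality (4) holds.*

*Proof.* Let $\Delta$ be the supremum in (4). Define $m_{jk}$ from $F_{jk}$ as in (S3), and set

$$M_{jk}=\int_0^{t_0}m_{jk}\,dF,\qquad |M|=\sum_{j,k}M_{jk}.$$

On $(0,t_0]$, the function $m_{jk}$ is nonincreasing and lies between $F_{jk}(t_0)/2$ and the probability of its cell. Hence

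$$|M|\ge F(t_0)^2/2,\qquad \sum_{j,k}\sup m_{jk}\le1.\tag{S4}$$

The level sets of $m_{j'k'}$ are initial intervals. Integrating over them gives

$$\Big|\int_0^{t_0}m_{j'k'}\,dF_{jk}-R_{jk}M_{j'k'}\Big|\le\Delta\{M_{j'k'}+F(t_0)^2\sup m_{j'k'}\}.$$

Combine this with (S2)–(S4). For $j\ne j'$ and $k\ne k'$, we obtain

$$|R_{jk}M_{j'k'}+R_{j'k'}M_{jk}-R_{jk'}M_{j'k}-R_{j'k}M_{jk'}|\le3\Delta|M|.$$

Up to sign, the expressions on the left are the entries of

$$W=\frac{d}{dz}\operatorname{adj}(R+zM)\Big|_{z=0}.$$

Differentiating $(R+zM)\operatorname{adj}(R+zM)=\det(R+zM)\,\mathrm{Id}$ at zero gives

$$M\operatorname{adj}R+RW=\beta\,\mathrm{Id},\qquad \beta=\operatorname{tr}(M\operatorname{adj}R).$$

Taking traces shows that $\beta=\operatorname{tr}(RW)/2$. Multiplying on the right by $R$ then yields

$$(\det R)M=\tfrac12\operatorname{tr}(RW)R-RWR.$$

Sum all entries. Since the entries of $R$ are nonnegative and sum to one,

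$$|\det R|\,|M|\le\tfrac32\max_{j,k}|W_{jk}|\le\tfrac92\Delta|M|.$$

Dividing by $|M|>0$ completes the proof. ∎

### S.2 Proof of Theorem 2

Let $H_{jk}$ correspond to the nine cells, let $H=\sum H_{jk}$, and use hats for their empirical versions. Fix $i$ with $L_i\le n$. Write $\epsilon=\epsilon_i$, $L=L_i$ and $\gamma=L/n$. Let $\hat t$ be the time of the $L$th event in the nine cells, when it exists.

*Step 1: concentration.* As a process, $\hat H_{jk}$ has the law of $\mathbb U_n\circ H_{jk}$, where $\mathbb U_n$ is the uniform empirical distribution function. Put $b=\epsilon\gamma^2/6$ and $u_l=\min\{1,b(1+\epsilon)^l\}$ for $l\ge0$. By Chebyshev's inequality,

$$P\{|\mathbb U_n(u_l)-u_l|>\epsilon u_l\text{ for some }l\}\le\sum_{l:u_l<1}\frac1{n\epsilon^2u_l}\le\frac2{n\epsilon^3b}.$$

Outside this event, monotonicity gives $|\mathbb U_n(u)-u|\le3\epsilon u+2b$ for all $u\in[0,1]$. Summing over the nine cells,

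$$\sum_{j,k}|\hat H_{jk}(t)-H_{jk}(t)|\le3\epsilon\{H(t)+\gamma^2\}\quad\text{for all }t,\tag{S5}$$

except with probability at most $108n/(\epsilon^4L^2)\le108\alpha\epsilon^2$.

Suppose that (S5) holds and $\hat t$ exists. Since $3\epsilon\le1/4$ and $\hat H(\hat t)=\gamma\le1$,

$$\tfrac35\gamma\le H(\hat t)\le\tfrac53\gamma,\qquad \tfrac34(H+\gamma^2)\le\hat H+\gamma^2\le\tfrac54(H+\gamma^2).\tag{S6}$$

*Step 2: level.* On the same event, for $t\le\hat t$,

$$\begin{aligned}|H_{jk}(t)-\hat R_{L,jk}H(t)|&\le\hat\Delta_L\{\hat H(t)+\gamma^2\}+3\epsilon\{H(t)+\gamma^2\}\\&\le9(\hat\Delta_L+\epsilon)\{H(t)+H(\hat t)^2\}.\end{aligned}$$

Apply (S1) with $g(s)=1/P(C\ge s)\le1/c_0$, and use $H\le F$. This gives

$$|F_{jk}(t)-\hat R_{L,jk}F(t)|\le\frac{18}{c_0}(\hat\Delta_L+\epsilon)\{F(t)+F(\hat t)^2\}.$$

Under $H_0$, inequality (4) holds for all $R$ and $t_0$ simultaneously, so it applies to $\hat R_L$ and $\hat t$. It shows that (5) fails. The rejection probability is therefore at most $108\alpha\sum_i\epsilon_i^2=108\alpha/192<\alpha$.

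*Step 3: power.* By dominated convergence, $F_{jk}(t)/F(t)\to R_{jk}$ as $t\downarrow0$, where $R$ is the matrix in part (b) normalized to have sum one.

Since $\sqrt n\,\pi'\to\infty$, we can let $i=i_n\to\infty$ so slowly that $\gamma=o(\pi')$. Then $\epsilon\to0$, and (S5) holds with probability tending to one. We work on that event.

For large $n$, we have $\hat H(\tau)\ge(3\pi'-\gamma^2)/4\ge\gamma$, so $\hat t$ exists. Also $F(\hat t)\le5\gamma/(3c_0)\to0$. Because $F$ is strictly increasing, $\hat t$ is bounded by a deterministic sequence tending to zero.

By (S1) and $F\le H/c_0$, we have $|H_{jk}-R_{jk}H|=o(1)H$ uniformly on $[0,\hat t]$. Together with (S5)–(S6), this yields

$$|\hat H_{jk}-R_{jk}\hat H|=o(1)(\hat H+\gamma^2)\quad\text{uniformly on }[0,\hat t].$$

Thus $\hat R_L\to R$ and $\hat\Delta_L\to0$. Since $\det R\ne0$, (5) holds for large $n$. ∎

### S.3 Proof of Theorem 3

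We first extend the mechanism of Section 3, with time rescaled to $[0,1]$.

A *pathway* is a random triple $(\ell,A,\varsigma)$. The *tier* $\ell$ is a bounded integer, the signal time $A$ lies in $(0,1]\cup\{\infty\}$, and the sign $\varsigma$ is $-1$ (harmful) or $1$ (protective). Take two pathways such that $(X,\ell,A,\varsigma)$ is independent of $(E,\ell',A',\varsigma')$. Assume that, given the covariates, both signal times have subdensities on $(0,1]$.

Set $T^*=\min(A,A')$ if $\ell+\ell'=0$ and the earlier signal is harmful. Otherwise set $T^*=\infty$. The mechanism (6)–(7) is the case in which the tier is $1$ under immunity and $0$ otherwise.

The next lemma uses the familiar fact that a sum of terms on widely separated scales behaves like its largest term.

**Lemma 3** *For every $\varepsilon>0$, there is a model (3) satisfying Conditions 1–2 in which the law of $(X,E,T\wedge1)$ is within $P(\ell+\ell'<0)+\varepsilon$ of the law of $(X,E,T^*\wedge1)$ in total variation.*

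*Proof.* Divide $(0,1]$ into $N$ equal bins $\mathcal B_1,\ldots,\mathcal B_N$, and let $\omega>4$. With $\zeta$ uniform on $[1,2]$ and independent of everything else, define

$$-U=\omega^{N+1}\ell+\varsigma\zeta\sum_{i=1}^N\omega^{N+1-i}I(A\in\mathcal B_i).$$

Define $-V$ in the same way from the other pathway and an independent $\zeta'$.

Let $\mathcal B_i'$ be the closed central subinterval of $\mathcal B_i$ of relative length $1-1/\omega$. Choose an increasing homeomorphism $h:(0,\infty)\to\mathbb R$ with $h(1)=-\omega/2$ that maps each $\mathcal B_i'$ affinely onto $[-2\omega^{N+1-i},-\omega^{N+1-i}]$. With an independent standard exponential $\xi$, define $T$ by

$$h(T)=-U-V+\log\xi.$$

This is model (3) with $\Lambda_0=\exp(h)$.

Condition on the covariates and both pathways. Exclude the event $\ell+\ell'<0$ and the event that $A$ and $A'$ share a bin. Two cases remain.

* If $T^*=\infty$, then $-U-V\ge0$. Hence $T>1$ with probability at least $P(\log\xi>-\omega/2)$, which tends to one as $\omega\to\infty$.
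* Suppose that $T^*\in\mathcal B_i$, say with $T^*=A$. Then $h(T)/\omega^{N+1-i}=-\zeta+w$, where $w$ is independent of $\zeta$ and $|w|\le(2+|\log\xi|)/\omega$. The law of $-\zeta+w$ is within $\mathbb E|w|$ of that of $-\zeta$ in total variation. Hence the law of $T$ is within $O(1/\omega)$ of the uniform law on $\mathcal B_i$.

Let $T_N^*$ be obtained by redrawing a finite $T^*$ uniformly within its bin. As $\omega\to\infty$, the distance between the laws of $(X,E,T\wedge1)$ and $(X,E,T_N^*\wedge1)$ has upper limit at most

$$P(\ell+\ell'<0)+\max_iP(A'\in\mathcal B_i).$$

The second term tends to zero as $N\to\infty$. Bin averages of an integrable function converge to it in $L^1$, so the law of $(X,E,T_N^*)$ converges to that of $(X,E,T^*)$ in total variation. It remains to choose $N$ large and then $\omega$ large. ∎

**Lemma 4** *Let $B\ge1$ and $\gamma_0=\exp(-2B)/4$. For $e\in\{0,1\}$, let $f_e(t\mid x)$ be measurable in $x$ and continuously differentiable in $t\in[0,1]$, with*

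$$\gamma_0/B\le f_e\le\gamma_0,\qquad |\partial_tf_e|\le\gamma_0.$$

*Then there are pathways satisfying (6) for which (7) equals $f_e(t\mid x)$.*

*Proof.* For $e=0$, take $S_E=1$ and $g_E=0$. For $e=1$, take $g_E=g$ and $S_E=S$, where

$$g(t)=\tfrac14\exp\{2B(t-1)\},\qquad S(t)=\int_t^1g\le\frac1{8B}.$$

On the G side, take $g_G=f_0$ and $S_G=(f_1-Sf_0)/g$. Then (7) equals $f_e$ for both values of $e$.

We have $7\gamma_0/(8B)\le f_1-Sf_0\le\gamma_0$. Therefore $S_G>0$ and $S_G(0\mid x)\le1$. Finally,

$$\begin{aligned}g\cdot(-\partial_tS_G-g_G)&=2B(f_1-Sf_0)-\partial_tf_1+S\,\partial_tf_0-2gf_0\\&\ge\gamma_0\big(\tfrac74-1-\tfrac18-\tfrac12\big)>0.\end{aligned}$$

Thus (6) holds. ∎

*Proof of Theorem 3.* By symmetry, let $E$ be the variable with at most $K$ values. We may assume $\kappa\pi\le\pi_0$, since the bound in (b) is trivial otherwise.

Put $a=\Lambda_0(\tau)$ and $\gamma=ar_+$. From $\pi\ge c_0\{1-\exp(-ar_-)\}\ge c_0\min(ar_-,1)/2$ and $\pi<c_0/2$, we get $\gamma\le B\pi/c_0$. Hence

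$$\gamma/\gamma_0\le\pi/\pi_0\le1/\kappa.\tag{S7}$$

Change time to $\Lambda_0(t)/a$, which preserves the null class. On $[0,1]$, the conditional density of $T$ becomes $f=ar\exp(-art)$. It satisfies $\gamma/B\le f\le\gamma$ and $|\partial_tf|\le\gamma$.

Arrange the values of $E$ in at most $\kappa$ groups, each with one or two values. For group $l$, Lemma 4 gives a pair of pathways, called mechanism $l$, with subdensity $(\gamma_0/\gamma)f$ at the values in that group. For a group with one value, apply the lemma with $f_0=f_1$.

*Part (a).* There is one mechanism. Use its G pathway with probability $\gamma/\gamma_0$, and otherwise confer immunity. The resulting subdensity is $f$, and no tier is negative.

*Part (b).* Set

$$\rho=(\kappa\gamma/\gamma_0)^{1/(\kappa-1)}\le1,\qquad u_l=\rho^{l-1}/\kappa,\qquad v_l=\rho^{\kappa-l}.$$

The G side uses the G pathway of mechanism $l$ with probability $u_l$, and confers immunity with the remaining probability. If $E$ is in group $l$, the E side uses the E pathway of mechanism $l$ with probability $v_l$, and otherwise confers immunity.

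A pathway from mechanism $l$ that does not confer immunity receives tier $-l$ on the G side and tier $l$ on the E side. Immunity always receives tier $\kappa+1$.

The tiers sum to zero exactly when both sides use the same mechanism and neither confers immunity. For $E$ in group $l$, the subdensity of $T^*$ is therefore $u_lv_l(\gamma_0/\gamma)f=f$. The probability of a negative sum is at most

$$v_l\sum_{l'>l}u_{l'}\le\rho^\kappa\le(\kappa\pi/\pi_0)^{\kappa/(\kappa-1)},$$

where the last step uses (S7).

In both parts, apply Lemma 3 and give the null model the censoring law of $P$. The observed data are almost surely a function of $(X,E,T\wedge1,C)$, so the stated bounds follow. ∎

### S.4 Proof of Theorem 1

We use the standard passage from total variation to power; see, for example, Romano (2004). If $\mathrm{TV}(P,Q)\le\varepsilon\le1$, coupling gives

$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le1-(1-\varepsilon)^n\le n\varepsilon.\tag{S8}$$

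Since $r$ is bounded above and away from zero, part (a) follows from Theorem 3(a).

For part (b), number the intervals in increasing order. By independence and the expansion of a determinant,

$$\det\big[\mathbb E\{r(X,E)I(X\in I_j,E\in J_k)\}\big]=\int\det[r(x_j,e_k)]\prod_jdP_X(x_j)\prod_kdP_E(e_k),$$

where the integral is over $x_j\in I_j$ and $e_k\in J_k$. For increasing sequences $(x_j)$ and $(e_k)$, we have $\det[\exp(x_je_k)]>0$ (Karlin 1968). The integrand is therefore nonzero and has the sign of $\mu$. Theorem 2 applies with $Z=r(X,E)$ and $\pi'=\pi$.

For part (c), sufficiency follows from (b) by letting $\alpha$ decrease to zero slowly enough. For necessity, $\kappa=2$, so Theorem 3(b) gives a null law within $\varepsilon=5\pi^2/\pi_0^2$ of $P$. If $n\pi^2$ is bounded along a subsequence, then $(1-\varepsilon)^n$ stays away from zero along it. By (S8), so does the sum of the two error probabilities of any test. If $n\pi^2\to0$, the power of a level-$\alpha$ test is at most $\alpha+n\varepsilon=\alpha+o(1)$. ∎

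### S.5 Proof of Theorem 4

**Part (a).** A multiplicative model belongs to $\mathcal P_0$. In the additive case, move a constant between $r_G$ and $r_E$ so that both are nonnegative. Then $T$ is distributed as the earlier of two independent harmful signals with cumulative hazards $\Lambda_0r_G(X)$ and $\Lambda_0r_E(E)$.

Apply Lemma 3 with both tiers zero, on the time scale $\Lambda_0(t)/\Lambda_0(\tau)$ for any $\tau>0$. It gives a null law of $(X,E,T)$ within $\varepsilon+P(T>\tau)$ of the true law. Let $\varepsilon\to0$ and $\tau\to\infty$.

**Part (b).** We use a minimum distance test in the manner of Hoeffding and Wolfowitz (1958). Metrize weak convergence by

$$d(P,Q)=\sum_{i\ge1}2^{-i}\Big|\int\chi_i\,d(P-Q)\Big|,$$

where the $\chi_i$ form a convergence-determining family of continuous functions bounded by one. For a sample from any law $Q$, the empirical law $\hat P_n$ satisfies $\mathbb E\,d(\hat P_n,Q)\le n^{-1/2}$.

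Reject when $d(\hat P_n,\mathcal P_0)>n^{-1/4}$. This test has size at most $n^{-1/4}$ and is consistent against every law outside the weak closure of $\mathcal P_0$.

It remains to show that, if $Q_\nu\in\mathcal P_0$ converges weakly to $P$, then $r$ is multiplicative or additive. Change time so that the cumulative baseline hazard of $P$ is $t$.

*Step 1: removing censoring.* Let $c=I\times J$, where $I$ and $J$ have boundaries of probability zero under $P$. Then $H_c^\nu\to H_c$ uniformly, because $H_c$ is continuous. Also $Q_\nu(Y\ge s)\to P(Y\ge s)>0$ for all but countably many $s$.

Taking $c$ to be the whole space, we have

$$-\log Q_\nu(T>t)=\int_0^t\frac{dH_c^\nu(s)}{Q_\nu(Y\ge s)}.$$

By (S1) and dominated convergence, $Q_\nu(T>t)\to P(T>t)$. It follows that $Q_\nu(C\ge s)\to P(C\ge s)$ for all but countably many $s$.

For general $c$, the same argument applied to $dF_c^\nu=dH_c^\nu/Q_\nu(C\ge s)$ gives $F_c^\nu\to F_c$ pointwise. The total masses converge and $F_c$ is continuous, so the convergence is uniform on $[0,\infty]$.

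*Step 2: a limiting exchange identity.* Fix $t_0$, and let $D_\nu$ and $\sigma_\nu$ be given by Lemma 1 for $Q_\nu$. By Helly's theorem, a subsequence of $\sigma_\nu$ converges pointwise to a nonincreasing function $\sigma:(0,\infty)\to[0,\infty]$ with $\sigma(t_0)=t_0$. With $\xi,\xi'$ independent standard exponentials, define

$$\Psi(y,z)=\mathbb E\exp\{-z\sigma(\xi/y)\}=\lim_\nu P\{(\xi/y,\xi'/z)\notin D_\nu\}.$$

The second expression shows that $\Psi$ is symmetric. The first shows that $\Psi<1$ and that $\Psi$ is real analytic in each variable.

The function $\sigma$ is not constant, since otherwise $\Psi(y,z)=\exp(-zt_0)$ would not be symmetric. Hence $\Psi$ is strictly decreasing in $y$, and by symmetry in $z$.

The sections of $D_\nu$ are intervals, so Step 1 allows us to pass to the limit in (S2). Divide by the product of the probabilities of $I,I',J,J'$. Then shrink these sets, through balls with null boundaries, to support points $x,x',e,e'$. Continuity of $r$ gives

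$$\Psi\{r(x,e),r(x',e')\}=\Psi\{r(x,e'),r(x',e)\}.\tag{S9}$$

*Step 3: letting $t_0$ tend to zero.* Passing to the limit in (S3) gives

$$1-\Psi(y,z)=\int_0^{t_0}\{y\exp(-ys)m_s(z)+z\exp(-zs)m_s(y)\}\,ds,$$

where

$$m_s(z)=\tfrac12\{1-\exp(-zt_0)\}+\exp(-zt_0)\big[1-\exp\{-z(\sigma(s)-t_0)\}\big].$$

Define

$$\psi_{t_0}(z)=\int_0^{t_0}\big[\tfrac12zt_0+1-\exp\{-z(\sigma(s)-t_0)\}\big]\,ds.$$

For fixed $y$ and $z$, and uniformly in $\sigma$,

$$1-\Psi(y,z)=\{y\psi_{t_0}(z)+z\psi_{t_0}(y)\}\{1+O(t_0)\}.$$

Each $\psi_{t_0}$ is a Bernstein function, that is, a nonnegative function on $(0,\infty)$ with a completely monotone derivative. Such functions are concave and real analytic, and the class is closed under finite pointwise limits (Schilling et al. 2012, Chapter 3).

The normalized functions $\psi_{t_0}/\psi_{t_0}(1)$ lie between $\min(1,z)$ and $\max(1,z)$. Along a sequence $t_0\downarrow0$, they therefore converge to a positive Bernstein function $\psi$.

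Fix $e,e'$, and write $r_0(x)=r(x,e)$ and $r_1(x)=r(x,e')$. Then (S9) yields

$$r_0(x)\psi(r_1(x'))+r_1(x')\psi(r_0(x))=r_1(x)\psi(r_0(x'))+r_0(x')\psi(r_1(x)).\tag{S10}$$

From now on, $\Psi$ and $\sigma$ refer to one fixed value of $t_0$.

*Step 4: expressing $r_1$ as an analytic function of $r_0$.* Suppose that $r_1/r_0$ is not constant. We will show that $r_1-r_0$ is constant.

By (S9) and strict monotonicity of $\Psi$, the sign of $r_1-r_0$ is the same at every $x$. We may therefore assume $r_1>r_0$. If $r_0$ were constant, (S9) and symmetry would make $r_1$ constant too. Since the support of $X$ is connected, the range of $r_0$ is thus a nondegenerate interval $\mathcal J$.

Put $u(x)=(r_0(x),r_1(x))^\top$ and $w(x)=(\psi(r_1(x)),-\psi(r_0(x)))^\top$. Equation (S10) says that $u(x)^\top w(x')=u(x')^\top w(x)$. The vectors $u(x)$ span $\mathbb R^2$. Choose a basis among them, and consider the linear map that sends it to the corresponding vectors $w(x)$. The identity shows that this map is symmetric and that it sends every $u(x)$ to $w(x)$. Hence there are constants $a,b,c$ with

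$$\psi(r_0)=ar_0+br_1,\qquad \psi(r_1)=cr_0-ar_1.$$

If $b=0$, analyticity gives $\psi(z)=az$ for all $z$, with $a>0$. Then $2ar_1=cr_0$, a contradiction. So $b\ne0$, and

$$\varphi(z)=\{\psi(z)-az\}/b$$

is analytic on $(0,\infty)$, is convex or concave, and satisfies $r_1=\varphi(r_0)$. By (S9), for $z,z'\in\mathcal J$,

$$\Psi(\varphi(z),z')=\Psi(z,\varphi(z')).\tag{S11}$$

For fixed $z'\in\mathcal J$, this identity extends analytically to the component of $\{z>0:\varphi(z)>z\}$ that contains $\mathcal J$. At a positive finite endpoint $z$ of this component, we would have $\varphi(z)=z$ and so $\Psi(z,z')=\Psi(z,\varphi(z'))$. This contradicts strict monotonicity. Thus $\varphi(z)>z$ for all $z>0$.

By analytic continuation, (S11) holds for all $z,z'>0$, and

$$\psi(\varphi(z))=cz-a\varphi(z)\quad\text{for all }z>0.\tag{S12}$$

*Step 5: $\varphi$ is a translation.* The function $k(z)=\psi(z)/z$ is positive and nonincreasing. Equation (S12) can be written as

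$$\{k(\varphi(z))+a\}\{k(z)-a\}=bc.$$

Letting $z\to\infty$ gives $k(\infty)^2=a^2+bc$. If $\varphi(0+)=0$, letting $z\downarrow0$ gives $k(0+)^2=a^2+bc$ as well. Then $k$ is constant, and so is $\varphi(z)/z$, a contradiction. Hence $z_*=\varphi(0+)$ lies in $(0,\infty)$.

Let $\sigma_\infty=\inf\sigma\le t_0$. Sending $z\downarrow0$ in (S11) gives

$$\mathbb E\exp\{-z'\sigma(\xi/z_*)\}=\exp\{-\varphi(z')\sigma_\infty\}.$$

The left side is less than one, so $\sigma_\infty>0$. As $z'\to\infty$, its logarithm divided by $-z'$ tends to the essential infimum of $\sigma(\xi/z_*)$, which is $\sigma_\infty$. Therefore $\varphi(z)/z\to1$ as $z\to\infty$.

Equation (S12) also reads $b\varphi(\varphi(z))+2a\varphi(z)-cz=0$. Dividing by $z$ and letting $z\to\infty$ gives $c=b+2a$. Consequently, the sequence $z_0=1$, $z_{i+1}=\varphi(z_i)$ satisfies

$$z_{i+2}-z_{i+1}=\lambda(z_{i+1}-z_i),\qquad \lambda=-c/b.$$

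This sequence increases to infinity because $\varphi(z)>z$ everywhere, so $\lambda\ge1$. Since $z_{i+1}/z_i\to1$, we also have $\lambda\le1$.

Thus $\varphi(z)-z$ takes the same value at $z_0$, $z_1$ and $z_2$. Being convex or concave, it is constant on $[z_0,z_2]$. Being analytic, it is constant everywhere. This proves that $r_1-r_0$ is constant.

*Step 6: conclusion.* Write $e\sim_1e'$ if $r(\cdot,e')/r(\cdot,e)$ is constant, and $e\sim_2e'$ if $r(\cdot,e')-r(\cdot,e)$ is constant. Both are equivalence relations, and every pair of support points satisfies at least one of them.

If $\sim_1$ has a single class, $r$ is multiplicative. Otherwise choose $e\not\sim_1e'$, so that $e\sim_2e'$. Any other point fails $\sim_1$ with at least one of $e$ and $e'$, and hence is $\sim_2$-equivalent to both. Then $\sim_2$ has a single class, and $r$ is additive. ∎
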